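\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Inertial Proximal Splitting with Arbitrary Stepsizes:\\ The Exact Region of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inertial forward-backward splitting for minimizing the sum of two convex functions on a Hilbert space, one of which has an $L$-Lipschitz gradient. Without inertia, the stepsizes may vary arbitrarily in a compact subset of $(0,2/L)$. With nondecreasing stepsizes at most $1/L$, any inertia bounded away from $1$ is allowed. We ask how much inertia is compatible with arbitrary stepsizes, and we give the exact answer. The method converges for all problems, all inertia parameters in $[0,\ob]$, and all stepsizes in a compact subset of $(0,\Lambda/L)$ if and only if $\ob\le1/3$ and $\Lambda\le2(1-\ob)$.

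Inside this region the objective gap is $o(1/k)$, and convergence is linear under quadratic growth. The region is strictly larger than the one given by monotone operator theory, which admits no positive stepsize at inertia $1/3$. For every constant inertia in $(1/3,1)$ we construct a linear program on which the method cycles under a periodic stepsize schedule. The constant $1/3$, familiar from monotone inclusions, is therefore also the limit for convex minimization once the stepsizes are free. The same construction shows that the inertial proximal point algorithm can diverge on a Lipschitz convex function when its stepsizes increase to infinity.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. We consider the problem
\begin{equation}\label{prob}
\underset{x\in\HH}{\text{minimize}}\ \ F(x)=f(x)+g(x),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is closed, proper and convex. Examples are the lasso, in which $f$ is a least-squares loss and $g$ is a multiple of the $\ell_1$-norm, and linear programming, in which $f$ is linear and $g$ is the indicator function of a polyhedron. Given $x^0,x^1\in\HH$, the \emph{General Inertial Proximal Splitting Algorithm} (GIPSA) \cite{JM,LFP} computes, for $k\ge1$,
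\begin{align}
y^{k+1}&=x^k+\beta_k(x^k-x^{k-1}),\label{yup}\\
z^{k+1}&=x^k+\alpha_k(x^k-x^{k-1}),\label{zup}\\
x^{k+1}&=\prox_{\lambda_kg}\bigl(y^{k+1}-\lambda_k\nabla f(z^{k+1})\bigr).\label{xup}
\end{align}
The case $\alpha_k=\beta_k$ is \emph{inertial forward-backward splitting} (I-FBS). The case $\alpha_k=0$ is the proximal heavy ball method, and $\alpha_k=\beta_k=0$ is forward-backward splitting (FBS).

\subsection{Background}

FBS converges for every stepsize sequence with $0<\inf_k\lambda_k\le\sup_k\lambda_k<2/L$ \cite{CW}. The order in which long and short steps are taken is irrelevant, so the steps may be cyclic, random, or chosen from the iterates by any rule. The guarantees for inertial methods come from two different arguments, and they treat the stepsizes differently.

The first argument shows that an energy, equal to $F(x^k)$ plus a multiple of $\|x^k-x^{k-1}\|^2/\lambda_k$, decreases. Alvarez \cite{Alv} used it for $f=0$, assuming that $\beta_k/\lambda_k$ is nonincreasing. Johnstone and Moulin \cite[Thm.~1, Cor.~1]{JM} extended it to GIPSA. They proved that I-FBS converges for arbitrary $\beta_k\in[0,\ob]$ with $\ob<1$, provided that $\lambda_k\le1/L$ and that the stepsizes are \emph{nondecreasing}. Alternatively, one can reduce the inertia whenever the stepsize drops, by keeping $\beta_k^2\lambda_{k-1}/\lambda_k$ uniformly below $1$ \cite{XY}. All of these conditions couple consecutive stepsizes.

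The second argument tracks the distance to a solution and applies to monotone inclusions. For the inertial proximal point algorithm, Alvarez and Attouch \cite{AA} obtained convergence for nondecreasing $\beta_k\le\ob<1/3$. A forward step lowers this bound. Moudafi and Oliny \cite{MO} need $\ob<(2-\lambda L)/6$ when $\alpha_k=0$. For I-FBS, Lorenz and Pock \cite[Thm.~2]{LP} need
\begin{equation}\label{LPcond}
\lambda_kL\le\frac{2(1-3\beta_k-\epsilon)}{(1-\beta_k)^2}
\end{equation}
for some $\epsilon>0$, with nondecreasing parameters. Liang, Fadili and Peyr\'e \cite[Thm.~2.3]{LFP} give this condition for variable stepsizes and extend it to GIPSA. Results on inertial Krasnosel'ski\u{\i}--Mann iterations lead to the same bound \cite[\S4.3]{MFP}. To our knowledge, (\ref{LPcond}) is the best available guarantee for I-FBS with freely varying stepsizes.

Johnstone and Moulin remark that FBS has the same convergence criteria for minimization as for monotone inclusions, while its inertial versions apparently do not \cite[\S3.2]{JM}. They attribute their larger inertia range to properties specific to convex functions. Their theorem also assumes nondecreasing stepsizes, however. This suggests the question of the present paper: \emph{how much of the advantage of minimization over monotone inclusions remains when the stepsizes may be taken in any order?}

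\subsection{Contributions}

We show that the advantage in the largest admissible inertia disappears, while a substantial advantage in the stepsize remains. For I-FBS with inertia at most $\ob$ and stepsizes below $\Lambda/L$, the exact region of convergence is
\begin{equation}\label{region}
\ob\le\tfrac13,\qquad\Lambda\le2(1-\ob).
\end{equation}

\subsubsection{Convergence}

With arbitrary stepsizes the usual energy need not decrease. An argument valid for monotone inclusions cannot reach (\ref{region}) either, because the statement is false for them (Sec.~\ref{sec:disc}). We instead select a subsequence of \emph{anchors} from the trajectory. Between two anchors the iterates stay near the earlier one, and we bound their excursion by a non-quadratic invariant. From one anchor to the next, an energy with a fixed coefficient decreases. The same method covers GIPSA with independent $\alpha_k,\beta_k\in[0,1/3]$ and $\lambda_k\le1/L$.

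\subsubsection{Counterexamples}

For monotone operators, instability above $1/3$ is caused by rotations, which are not subdifferentials. We replace the rotation by a bump that travels through fresh coordinates. Its distance from the origin grows geometrically when the inertia exceeds $1/3$, although it descends through the sublevel sets of a single convex function. One long step and two short steps then close the trajectory into a cycle.

Cycles have been used to disprove convergence of the heavy ball method with constant parameters \cite{LRP,GTD}. Our use of fresh coordinates is in the spirit of Hundal's example \cite{Hun}. The passage from ordered half-spaces to a convex function is a case of Afriat's construction \cite{Afr}.

\medskip
Section \ref{sec:prelim} contains notation and a basic inequality. Section \ref{sec:main} states and discusses the results. The proofs are in Sections \ref{sec:pfconv} through \ref{sec:pfunb}.

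\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Assumptions}

We write $F^*=\inf F$, $X^*$ for the possibly empty set of minimizers, $d(x,S)$ for the distance from $x$ to $S$, and $[t]_+=\max\{t,0\}$. For the iterates of (\ref{yup})--(\ref{xup}) we put
\[
\Delta_k=x^k-x^{k-1},\qquad s_k=\|\Delta_k\|.
\]
The value $F(x^k)$ is finite for $k\ge2$.

\begin{assump}\label{ass}
The function $g:\HH\to(-\infty,+\infty]$ is closed, proper and convex. The function $f:\HH\to\mathbb{R}$ is convex and differentiable, $\nabla f$ is $L$-Lipschitz with $L>0$, and $F^*>-\infty$.
\end{assump}

\subsection{Properties of Convex and Smooth Functions}

By the Baillon--Haddad theorem \cite[Cor.~18.16]{BC},
\begin{equation}\label{coco}
\ip{\nabla f(x)-\nabla f(z)}{x-z}\ge\tfrac1L\|\nabla f(x)-\nabla f(z)\|^2\qquad\forall x,z\in\HH.
\end{equation}
We need a one-parameter family of three-point inequalities. The member $\theta=0$ is the one normally used to analyze proximal gradient methods.

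\begin{lemma}\label{lem:three}
Under Assumption \ref{ass}, for all $x,w,z\in\HH$ and $\theta\in[0,1)$,
\[
f(x)-f(w)-\ip{\nabla f(z)}{x-w}\le\frac{L\,\|(x-z)-\theta(w-z)\|^2}{2(1-\theta^2)}.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $\theta=e^{-T}$ with $T>0$. Put
\[
c=\frac{(x-z)-\theta(w-z)}{\sinh T},\qquad u(t)=e^{-t}(w-z)+c\sinh t .
\]
Then $z+u(t)$ joins $w$ to $x$ as $t$ runs over $[0,T]$, and $u+u'=e^tc$. Let $G(t)=\nabla f(z+u(t))-\nabla f(z)$. By (\ref{coco}),
\[
\ip{G}{u'}\le\ip{G}{u+u'}-\tfrac1L\|G\|^2\le\tfrac L4e^{2t}\|c\|^2 .
\]
Integrate over $[0,T]$ and use $(e^{2T}-1)/\sinh^2T=4/(1-\theta^2)$.
\end{proof}

\subsection{The Proximal Step}

Update (\ref{xup}) is equivalent to
\begin{equation}\label{implicit}
\lambda_k^{-1}(y^{k+1}-x^{k+1})-\nabla f(z^{k+1})\in\partial g(x^{k+1}).
\end{equation}
Adding the subgradient inequality for $g$ to Lemma \ref{lem:three} gives, for all $w\in\operatorname{dom}g$ and $\theta\in[0,1)$,
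\begin{equation}\label{basic}
F(x^{k+1})-F(w)\le\frac{\ip{y^{k+1}-x^{k+1}}{x^{k+1}-w}}{\lambda_k}
+\frac{L\,\|(x^{k+1}-w)-(1-\theta)(z^{k+1}-w)\|^2}{2(1-\theta^2)}.
\end{equation}
If $\sigma_k=\ip{x^k-w}{\Delta_k}$, then direct expansion gives
\begin{align}
\ip{y^{k+1}-x^{k+1}}{x^{k+1}-w}&=\beta_k\bigl(\sigma_k+\ip{\Delta_k}{\Delta_{k+1}}\bigr)-\sigma_{k+1},\label{id1}\\
\|x^{k+1}-w\|^2-\|x^k-w\|^2&=2\sigma_{k+1}-s_{k+1}^2.\label{id2}
\end{align}

\section{Main Results}\label{sec:main}

\subsection{The Exact Region for I-FBS}

Call a pair $(\ob,\Lambda)\in[0,1)\times(0,\infty)$ \emph{safe} if the iterates of I-FBS converge weakly to a minimizer for every instance of Prob.~(\ref{prob}) that satisfies Assumption \ref{ass} and has a solution, for all $x^0,x^1$, and for all parameters with
\[
0\le\alpha_k=\beta_k\le\ob,\qquad0<\inf_k\lambda_k\le\sup_k\lambda_k<\Lambda/L .
\]

\begin{theorem}\label{thm:exact}
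The pair $(\ob,\Lambda)$ is safe if and only if $\ob\le1/3$ and $\Lambda\le2(1-\ob)$. If it is not safe, convergence already fails in finite dimension, with $x^0=x^1$, constant inertia $\ob$, and periodic stepsizes.
\end{theorem}

\emph{Proof.} Combine Theorems \ref{thm:conv} and \ref{thm:counter} below.\qed

\medskip
At $\ob=0$ this is the classical condition for FBS. For every inertia $\ob\in(0,1/3]$ the stepsize range is strictly larger than that of (\ref{LPcond}), since $(1-\ob)^3>1-3\ob$. At inertia $0.3$, for example, the bound on $\lambda_kL$ rises from about $0.41$ to $1.4$. At inertia $1/3$ it rises from $0$ to $4/3$.

\subsection{Global Convergence with Arbitrary Stepsizes}

\begin{theorem}\label{thm:conv}
Suppose that Assumption \ref{ass} holds, that $\inf_k\lambda_k>0$, and that $0\le\beta_k\le\ob\le1/3$ for all $k$. Assume either
\begin{enumerate}
\item $\alpha_k=\beta_k$ for all $k$ and $\sup_k\lambda_k<2(1-\ob)/L$, or
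\item $0\le\alpha_k\le1/3$ and $\lambda_k\le1/L$ for all $k$.
\end{enumerate}
Then the iterates of (\ref{yup})--(\ref{xup}) have the following properties.
\begin{enumerate}[(i)]
\item $\sum_k\|x^k-x^{k-1}\|^2<\infty$ and $d(0,\partial F(x^k))\to0$.
\item If $X^*\ne\emptyset$, then $x^k$, $y^k$ and $z^k$ converge weakly to the same point of $X^*$, and $F(x^k)-F^*=o(1/k)$.
\item Suppose moreover that on each bounded set $F(x)-F^*\ge\mu\,d(x,X^*)^2$ for some $\mu>0$. Then $x^k$ and $F(x^k)$ converge R-linearly.
\end{enumerate}
\end{theorem}

\emph{Proof.} See Sec.~\ref{sec:pfconv}.

\medskip
Nothing links the parameters of different iterations, so they may be chosen from the past iterates by any rule. The growth condition in (iii) holds for every lasso problem, whether or not its solution is unique \cite{BNPS}.

\subsection{Failure Outside the Region}

\begin{theorem}\label{thm:counter}
Let $L,\Lambda>0$, and let $\beta_k=\beta\in[0,1)$ for all $k$.
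\begin{enumerate}[(i)]
\item Suppose $\beta>1/3$. There are a linear function $f$ on a Euclidean space, a polytope with indicator function $g$, a point $x^0=x^1$, and periodic stepsizes in $(0,\Lambda/L)$ for which the iterates of GIPSA are periodic and nonconstant, and no iterate is optimal. This holds for every choice of $\{\alpha_k\}$. The iterates are unchanged by sufficiently small uniform perturbations of the sequences $\{\lambda_k\}$ and $\{\beta_k\}$.
\item Suppose $\Lambda>2(1-\beta)$. Let $\HH=\mathbb{R}$, $f(x)=Lx^2/2$, $g=0$ and $x^0=x^1=1$. There are periodic stepsizes in $(0,\Lambda/L)$ for which the iterates of I-FBS are unbounded.
\end{enumerate}
\end{theorem}

\emph{Proof.} See Sec.~\ref{sec:pfcounter}.

\medskip
By statement (i), the monotonicity assumption in \cite[Thm.~1, Cor.~1]{JM} cannot be dropped for any inertia above $1/3$, however small the stepsizes are. Together with parameter choice 2 of Theorem \ref{thm:conv}, it also settles the question for GIPSA in the customary stepsize range.

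\begin{corollary}\label{cor:gipsa}
Let $\ob\in[0,1)$. GIPSA converges weakly to a minimizer on every solvable problem satisfying Assumption \ref{ass}, for all $\alpha_k,\beta_k\in[0,\ob]$ and all stepsizes $\lambda_k\le1/L$ bounded away from zero, if and only if $\ob\le1/3$.
\end{corollary}

For stepsizes up to $1/L$, the conditions of \cite{MO} and \cite{LP,LFP} give $\ob<1/6$ when $\alpha_k=0$ and $\ob<\sqrt5-2$ when $\alpha_k=\beta_k$.

\subsection{Increasing Stepsizes in the Proximal Point Case}

When $f=0$ there is no Lipschitz constant to respect. The proximal point algorithm then converges for any stepsizes bounded away from zero. The weak convergence theorem for its inertial version \cite[Thm.~3.1]{Alv} also assumes that they are bounded above. That assumption cannot be removed, even for increasing stepsizes.

\begin{theorem}\label{thm:unb}
Let $\beta_k=\beta\in(1/3,1)$, $\HH=\ell^2$ and $f=0$. There are a $1$-Lipschitz convex function $g$ with a minimizer, a point $x^0=x^1$, and increasing stepsizes $\lambda_k\to\infty$ for which $\|x^k\|\to\infty$ geometrically.
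\end{theorem}

\emph{Proof.} See Sec.~\ref{sec:pfunb}.

\medskip
The threshold is again exact. If $f=0$, $X^*\neq\emptyset$ and $0\le\beta_k\le1/3$, the iterates are bounded for all positive stepsizes, as we note at the end of Sec.~\ref{sec:pfunb}.

\subsection{Discussion}\label{sec:disc}

Theorem \ref{thm:conv} is false for inclusions $0\in A(x)+B(x)$ with $A$ maximal monotone and $B$ cocoercive, even with constant parameters. To see this, identify $\mathbb{R}^2$ with $\mathbb{C}$. Let $\zeta=e^{i\pi/3}$, and let $R$ be the principal square root of $(4\zeta^{-1}-\zeta^{-2})/3$. Then $(\operatorname{Re}R)^2=(5+2\sqrt{13})/12>1$. Hence $A(x)=(R-1)x$ is monotone, and $B(x)=(1-1/R)x$ satisfies (\ref{coco}) with $L=1$. With stepsize $1$ and inertia $1/3$, the iteration is $x^{k+1}=R^{-2}(4x^k-x^{k-1})/3$. It has the periodic solution $x^k=\zeta^k$.

Theorem \ref{thm:exact} concerns the whole class of Prob.~(\ref{prob}). In our linear programs the dimension and the ratio $\max_k\lambda_k/\min_k\lambda_k$ become large as $\beta\downarrow1/3$, and we have not tried to minimize them. We do not determine the region for a fixed dimension, for a bounded stepsize ratio, or for subclasses such as $g=0$.

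\section{Proof of Theorem \ref{thm:conv}}\label{sec:pfconv}

Dividing $F$ by $L$ and multiplying the stepsizes by $L$ does not change the iterates, so we assume $L=1$. For parameter choice 1 we may assume $\ob>0$, since the stepsize inequality is strict. For choice 2 we take $\ob=1/3$. Define
\[
\gamma=\frac{\ob}{1-\ob}\in(0,\tfrac12],\qquad
Q(e,\Delta)=\|e\|^2+2\gamma[\ip{e}{\Delta}]_++\gamma^2\|\Delta\|^2,\qquad
\EE_k=F(x^k)-F^*+s_k^2 .
\]
The letter $C$ denotes positive constants that depend only on $\ob$, $\inf_k\lambda_k$ and $\sup_k\lambda_k$.

We say that step $k$ is \emph{passive} for a point $w$ if
\[
\ip{y^{k+1}-x^{k+1}}{x^{k+1}-w}\ge0 .
\]
The stepsize enters (\ref{basic}) only as the divisor of this inner product. If the step is not passive, we may therefore replace $\lambda_k$ there by its upper bound. If it is passive, we use the sign alone. The next two lemmas handle these two situations.

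\begin{lemma}\label{lem:trap}
Let $k\ge j$, and suppose that steps $j,\dots,k-1$ are passive for $x^j$. Then
\[
Q(x^k-x^j,\Delta_k)\le\gamma^2s_j^2\qquad\text{and}\qquad\sum_{i=j}^{k-1}(s_{i+1}-s_i)^2\le s_j^2 .
\]
In particular $s_k\le s_j$.
\end{lemma}

The first bound is sharp. Under inertia alone, that is when $\Delta_{i+1}=\ob\Delta_i$, it is an equality for all $k$.

\begin{proof}
Write $e_i=x^i-x^j=r_i\omega_i$, where $r_i=\|e_i\|$ and $\omega_i$ is a unit vector. If $e_i=0$, choose $\omega_i$ so that $\Delta_i$ is a multiple of it. Decompose $\Delta_i=v_i\omega_i+\Delta_i^\perp$ with $\Delta_i^\perp\perp\omega_i$, and put
\[
\tau_i=\|\Delta_i^\perp\|,\qquad A_i=\max\{r_i,|r_i+\gamma v_i|\},\qquad V_i=A_i^2+\gamma\tau_i^2 .
\]
Whenever $e_i=0$ we have $V_i=\gamma^2s_i^2$. In particular $V_j=\gamma^2s_j^2$.

We claim that $V_{i+1}\le V_i$ for $j\le i<k$. If $e_{i+1}=0$, then $V_{i+1}=\gamma^2r_i^2\le V_i$. Suppose $e_{i+1}\ne0$. We drop the index $i$ and mark the index $i+1$ by a prime. Let $c=\ip{\omega}{\omega'}$ and $d=\sqrt{1-c^2}$. From $\Delta'=r'\omega'-r\omega$ we get
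\[
v'=r'-rc,\qquad\tau'=rd\le Ad .
\]
Passivity says that $\ip{e+\beta\Delta-e'}{e'}\ge0$. Dividing by $r'$ gives
\[
r'\le\ip{e+\beta\Delta}{\omega'}\le(r+\beta v)c+\beta\tau d .
\]
With $b=(1+\gamma)\beta$ it follows that
\[
r'+\gamma v'=(1+\gamma)r'-\gamma rc\le(r+bv)c+b\tau d .
\]
Both $\beta$ and $b$ lie in $[0,\gamma]$, and $|r+tv|\le A$ for all $t\in[0,\gamma]$. Also $-(r'+\gamma v')\le\gamma rc\le A|c|$. These three bounds give $A'\le A|c|+\gamma\tau d$. Therefore
\[
V-V'\ge(1-\gamma)A^2d^2-2\gamma A\tau|c|d+\gamma(1-\gamma d^2)\tau^2\ge\gamma(Ad-\tau|c|)^2\ge0,
\]
where we used $1-\gamma\ge\gamma$ and $1-\gamma d^2\ge c^2$. This proves the claim.

If $\ip{e_k}{\Delta_k}\ge0$, then $Q(e_k,\Delta_k)=(r_k+\gamma v_k)^2+\gamma^2\tau_k^2\le V_k$. Otherwise $k>j$, and $Q(e_k,\Delta_k)\le\|e_k-\Delta_k\|^2=r_{k-1}^2\le V_{k-1}$. In both cases the first bound follows.

For the second bound, let $\sigma_i=\ip{e_i}{\Delta_i}$ and $W_i=2\|e_i\|^2+2[\sigma_i]_++s_i^2$. Passivity, (\ref{id1}) and $\beta_i\le1/3$ give $3[\sigma_{i+1}]_+\le[\sigma_i]_++s_is_{i+1}$. Hence, by (\ref{id2}),
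\begin{equation}\label{Wdec}
W_{i+1}-W_i\le6[\sigma_{i+1}]_+-2[\sigma_i]_+-s_{i+1}^2-s_i^2\le-(s_{i+1}-s_i)^2 .
\end{equation}
Sum over $i$ and use $W_j=s_j^2$ and $W_k\ge0$.
\end{proof}

\begin{lemma}\label{lem:anchor}
There are constants $a>\epsilon>0$, depending only on $\ob$ and $\sup_k\lambda_k$, with the following property. If $k\ge j\ge2$, steps $j,\dots,k-1$ are passive for $x^j$, and step $k$ is not, then
\[
F(x^{k+1})+as_{k+1}^2\le F(x^j)+(a-\epsilon)s_j^2 .
\]
\end{lemma}

\begin{proof}
Put $e=x^k-x^j$, $X=x^{k+1}-x^j$, $Y=e+\beta_k\Delta_k$ and $Z=e+\alpha_k\Delta_k$. Then $s_{k+1}=\|X-e\|$, and $\ip{Y-X}{X}<0$ by hypothesis. We abbreviate $Q=Q(e,\Delta_k)$, so that $Q\le\gamma^2s_j^2$ by Lemma \ref{lem:trap}.

\emph{Parameter choice 1.} Here $Z=Y=e+\delta$ with $\delta=\beta_k\Delta_k$. Since $2(1-\ob)=2/(1+\gamma)$, there is $\eta>0$ with $1/\lambda_i\ge(1+\gamma)/2+2\eta$ for all $i$. Let $a_0=\gamma(1-\gamma)/4$. Inequality (\ref{basic}) with $w=x^j$ and $\theta=\gamma$ yields
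\begin{equation}\label{split}
F(x^{k+1})-F(x^j)+(a_0+\eta)s_{k+1}^2\le G+\eta\bigl(2\ip{Y-X}{X}+\|X-e\|^2\bigr),
\end{equation}
where
\[
G=\frac{1+\gamma}{2}\ip{Y-X}{X}+\frac{\|X-(1-\gamma)Y\|^2}{2(1-\gamma^2)}+a_0\|X-e\|^2 .
\]
The factor multiplying $\eta$ on the right of (\ref{split}) equals $\|e\|^2+\|\delta\|^2-\|X-\delta\|^2$. Since $\beta_k\le\gamma$, it is at most $Q\le s_j^2/4$.

To bound $G$, let
\[
Q'=\|e\|^2+2(1-\gamma)\ip{e}{\delta}+\|\delta\|^2,\qquad U=\gamma X+(1-\gamma)e,
\]
and note that $Q'\le Q$. Expanding both sides in $X$, $e$ and $\delta$ verifies the identity
\begin{align*}
4\gamma(1-\gamma^2)\Bigl(\frac{a_0}{\gamma^2}Q'-G\Bigr)
={}&(1-\gamma-\gamma^2-\gamma^3)\|U\|^2\\
&+2(1-\gamma)(1-2\gamma-\gamma^2)\ip{U}{\delta}+(1-\gamma)^3\|\delta\|^2 .
\end{align*}
The quadratic form on the right is nonnegative, because $(1-\gamma)^3>0$ and
\[
(1-\gamma)(1-\gamma-\gamma^2-\gamma^3)-(1-2\gamma-\gamma^2)^2=2\gamma(1+\gamma)(1-2\gamma)\ge0 .
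\]
Thus $G\le a_0Q/\gamma^2\le a_0s_j^2$. The lemma holds with $a=a_0+\eta$ and $\epsilon=3\eta/4$.

\emph{Parameter choice 2.} Now $\gamma=1/2$ and $1/\lambda_k\ge1$. Inequality (\ref{basic}) with $w=x^j$ and $\theta=1/3$ yields
\begin{align*}
F(x^{k+1})-F(x^j)+\tfrac18s_{k+1}^2
&\le\ip{Y-X}{X}+\tfrac1{16}\|3X-2Z\|^2+\tfrac18\|X-e\|^2\\
&=-\tfrac5{16}\|X\|^2+(\beta_k-\tfrac34\alpha_k)\ip{X}{\Delta_k}+\tfrac14\|Z\|^2+\tfrac18\|e\|^2\\
&\le\tfrac38\|e\|^2+\tfrac12\alpha_k\ip{e}{\Delta_k}+\bigl[\tfrac45(\beta_k-\tfrac34\alpha_k)^2+\tfrac14\alpha_k^2\bigr]s_k^2 ,
\end{align*}
where the last line comes from maximizing over $X$. The bracket is convex in $(\alpha_k,\beta_k)$. Its values at the corners of $[0,1/3]^2$ are $0$, $4/45$, $7/90$ and $1/30$, all below $3/32$. So the last line is at most $\frac38Q\le\frac3{32}s_j^2$. The lemma holds with $a=1/8$ and $\epsilon=1/32$.
\end{proof}

\subsubsection*{Proof of statement (i)}

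Fix any $j\ge2$. Define \emph{anchors} $j=j_0<j_1<\cdots$ as follows. If $k\ge j_m$ is the first step that is not passive for $x^{j_m}$, set $j_{m+1}=k+1$. If there is no such step, $j_m$ is the last anchor. Telescoping Lemma \ref{lem:anchor} gives, for every anchor $j_M$,
\[
\epsilon\sum_{m<M}s_{j_m}^2+as_{j_M}^2\le F(x^j)-F^*+as_j^2 .
\]
Hence $\sum_ms_{j_m}^2\le C\EE_j$.

By Lemma \ref{lem:trap}, the passive steps following $j_m$ contribute at most $s_{j_m}^2$ to $\sum_k(s_{k+1}-s_k)^2$. The remaining step $k=j_{m+1}-1$ contributes at most $s_{j_m}^2+s_{j_{m+1}}^2$, because $s_k\le s_{j_m}$. Therefore
\begin{equation}\label{speedvar}
\sum_{k\ge j}(s_{k+1}-s_k)^2\le C\EE_j .
\end{equation}

We now pass from the changes in speed to the speed itself. Inequality (\ref{basic}) with $w=x^k$ and $\theta=0$ gives $\lambda_k(F(x^{k+1})-F(x^k))\le q_k(s_k,s_{k+1})$, where
\[
q_k(s,t)=|\beta_k-\lambda_k\alpha_k|\,st-\bigl(1-\tfrac{\lambda_k}2\bigr)t^2+\tfrac{\lambda_k}{2}\alpha_k^2s^2 .
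\]
We claim that $q_k(1,1)\le-\ob^2$. For choice 2, $q_k(1,1)\le\frac13-\frac12+\frac1{18}=-\frac19$. For choice 1,
\[
q_k(1,1)\le\ob\,|1-\lambda_k|-1+\tfrac{\lambda_k}{2}(1+\ob^2).
\]
This bound is convex in $\lambda_k$. It equals $\ob-1$ at $\lambda_k=0$ and $-\ob^2-\ob^3$ at $\lambda_k=2(1-\ob)$, which proves the claim.

The coefficients of $q_k$ are bounded, so
\[
q_k(s,t)\le-\ob^2s^2+Cs|t-s|+C(t-s)^2\le-\tfrac12\ob^2s^2+C(t-s)^2\qquad(s,t\ge0).
\]
Dividing by $\lambda_k\in[\inf_i\lambda_i,2]$ gives
\[
F(x^{k+1})-F(x^k)\le-\tfrac14\ob^2s_k^2+C(s_{k+1}-s_k)^2 .
\]
We sum this from $j$ onward and use (\ref{speedvar}) and $F\ge F^*$. The result is that, for every $j\ge2$,
\begin{equation}\label{key}
\sum_{k\ge j}s_k^2\le C\EE_j\qquad\text{and}\qquad\sup_{k\ge j}\EE_k\le C\EE_j .
\end{equation}
In particular $\sum_ks_k^2<\infty$. By (\ref{implicit}), $\partial F(x^{k+1})$ contains $\lambda_k^{-1}(y^{k+1}-x^{k+1})+\nabla f(x^{k+1})-\nabla f(z^{k+1})$. The norm of this vector is at most $C(s_k+s_{k+1})$, which tends to zero.

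\subsubsection*{Proof of statement (ii)}

With (\ref{key}) available, weak convergence follows by the usual argument \cite{Alv,AA}. We keep track of the constants in order to obtain the rates. Fix $x^*\in X^*$, and let $\varphi_k=\|x^k-x^*\|^2$ and $\sigma_k=\ip{x^k-x^*}{\Delta_k}$. By (\ref{id1}) and (\ref{basic}) with $w=x^*$ and $\theta=0$,
\begin{equation}\label{sig}
\sigma_{k+1}+\lambda_k(F(x^{k+1})-F^*)\le\tfrac13[\sigma_k]_++C(s_k^2+s_{k+1}^2).
\end{equation}
The right-hand side is thus an upper bound for $[\sigma_{k+1}]_+$. Summing, and using (\ref{key}) and $2\sigma_j\le\varphi_j+s_j^2$, we obtain $\sum_{k\ge j}[\sigma_k]_+\le C(\EE_j+\varphi_j)$.

By (\ref{id2}), $\varphi_{k+1}-\varphi_k\le2\sigma_{k+1}$. It follows that $\varphi_k$ converges, and that $\sum_{k=j}^K\sigma_{k+1}\ge-\varphi_j/2$ for all $K\ge j$. Summing (\ref{sig}) once more therefore gives
\begin{equation}\label{tail}
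\sum_{k\ge j}\EE_k\le C\bigl(\EE_j+\|x^j-x^*\|^2\bigr)\qquad\forall j\ge2,\ x^*\in X^* .
\end{equation}
By (\ref{key}) and (\ref{tail}), $k\EE_k\le C\sum_{k/2\le j\le k}\EE_j\to0$. This is the stated rate.

Since $F$ is weakly lower semicontinuous, every weak cluster point of $\{x^k\}$ lies in $X^*$. Since also $\|x^k-x^*\|$ converges for every $x^*\in X^*$, Opial's lemma \cite{Op} shows that $x^k$ converges weakly to a point of $X^*$. The sequences $y^k$ and $z^k$ have the same weak limit because $s_k\to0$.

\subsubsection*{Proof of statement (iii)}

The iterates are bounded, so $d(x^j,X^*)^2\le\EE_j/\mu$ for some $\mu>0$ and all $j\ge2$. Let $T_j=\sum_{k\ge j}\EE_k$. In (\ref{tail}), take for $x^*$ the projection of $x^j$ onto $X^*$. This gives $T_j\le C(1+1/\mu)(T_j-T_{j+1})$, so $T_j$ decays geometrically. The same is then true of $F(x^j)-F^*$ and of $\sum_{k>j}s_k$, and the latter bounds the distance from $x^j$ to the limit.\qed

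\section{Proof of Theorem \ref{thm:counter}}\label{sec:pfcounter}

Statement (i) rests on three lemmas. The first constructs the travelling bump. The second attaches a beginning and an end to it. The third supplies objective values and stepsizes. Until the proof of statement (ii), $\beta\in(1/3,1)$ is fixed, and sequences in $\ell^2$ are indexed by $0,1,2,\dots$

\begin{lemma}\label{lem:wave}
There are $n\in\mathbb{N}$, $\rho>1$, $\epsilon>0$ and vectors $p_1,p_2,\dots\in\ell^2$ with the following properties. Each $p_k$ has nonnegative entries, support $\{k,\dots,k+n\}$, and norm $\rho^k$. With $p_0=0$ and $v_k=(1+\beta)p_{k-1}-\beta p_{k-2}-p_k$,
\[
\ip{v_k}{p-p_k}\le-\epsilon\rho^{2k}\qquad\text{for all }k\ge2\text{ and }p\in\{0,p_{k+1},p_{k+2},\dots\}.
\]
\end{lemma}

\begin{proof}
Choose $n$ such that
\begin{equation}\label{nchoice}
\frac{3\beta n}{n+2}>1>\frac{5\beta(n-1)}{3(n+3)} .
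\end{equation}
If $\beta\le1/2$, any $n>2/(3\beta-1)$ works. If $\beta>1/2$, take $n=5$.

Let $\psi_k$ be the unit vector with entries $\binom{2n}{n}^{-1/2}\binom{n}{i-k}$ for $k\le i\le k+n$, and zero elsewhere. Put $p_k=\rho^k\psi_k$ for $k\ge1$. By Vandermonde's identity,
\[
c_m:=\ip{\psi_k}{\psi_{k+m}}=\binom{2n}{n+m}\Big/\binom{2n}{n}\qquad(m\ge0),
\]
which vanishes for $m>n$. For $m\ge0$ we have
\begin{equation}\label{corr}
\rho^{-2k}\ip{v_k}{p_{k+m}}=
\begin{cases}
\rho^m\bigl[(1+\beta)\rho^{-1}c_{m+1}-\beta\rho^{-2}c_{m+2}-c_m\bigr],&k\ge3,\\
\rho^m\bigl[(1+\beta)\rho^{-1}c_{m+1}-c_m\bigr],&k=2 .
\end{cases}
\end{equation}
Both expressions vanish for $m>n$. So the case $p=0$ and all cases $m>n$ reduce to $m=n+1$, and only finitely many continuous functions of $\rho$ are involved. It suffices to show that, at $\rho=1$, each line of (\ref{corr}) is strictly larger at $m=0$ than at $m=1,\dots,n+1$. We may then take $\rho$ slightly above $1$.

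At $\rho=1$ the first line equals $\beta d_{m+1}-d_m$, where $d_m=c_m-c_{m+1}$. For $0\le m\le n$,
\[
\frac{c_{m+1}}{c_m}=\frac{n-m}{n+m+1},\qquad
d_m=\frac{(2m+1)c_m}{n+m+1}>0,\qquad
\frac{d_{m+1}}{d_m}=\frac{(2m+3)(n-m)}{(2m+1)(n+m+2)} .
\]
The last ratio decreases in $m$. By (\ref{nchoice}), $\beta d_{m+1}-d_m$ is therefore positive for $m=0$ and negative for $1\le m\le n$. It is zero for $m=n+1$.

For $m\le n$, the second line at $\rho=1$ equals $c_m\bigl[(1+\beta)\frac{n-m}{n+m+1}-1\bigr]$. Its value at $m=0$ is $(\beta n-1)/(n+1)$, which is positive by (\ref{nchoice}). Both factors decrease strictly in $m$, and the first is positive. So all later values are smaller, including the value zero at $m=n+1$.
\end{proof}

\begin{lemma}\label{lem:chain}
There are $N\in\mathbb{N}$ and points $\xi_0,\dots,\xi_{N+2}$ in a Euclidean space such that $\xi_{N+1}=0$, $\xi_N=-K\xi_0$ for some $K>1/\beta$, and
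\begin{equation}\label{order}
\ip{u_k}{\xi_j-\xi_k}<0\qquad\text{for }0\le k<j\le N+2 .
\end{equation}
Here $u_0=\xi_0$, $u_1=\xi_0-\xi_1$, and $u_k=(1+\beta)\xi_{k-1}-\beta\xi_{k-2}-\xi_k$ for $k\ge2$.
\end{lemma}

\begin{proof}
Take the objects of Lemma \ref{lem:wave}, and fix $\eta>0$ with $\eta^2\rho^2<\beta(1-\beta)^2$. Choose $N>n+1$ so large that
\[
K:=\eta\rho^N-\beta^N>1/\beta\qquad\text{and}\qquad4\beta^{N-n}<\epsilon\eta .
\]
Let $q=-p_N/\|p_N\|$, and define
\[
\xi_k=\beta^kq+\eta p_k\quad(0\le k\le N),\qquad\xi_{N+1}=0 .
\]
These vectors are supported in $\{1,\dots,N+n\}$. We have $\xi_0=q$, $\xi_N=-Kq$, and
\[
u_1=(1-\beta)q-\eta p_1,\qquad u_k=\eta v_k\quad(2\le k\le N).
\]

Let $0\le k<j\le N+1$. Then $\xi_j=bq+\eta p$, where $0\le b\le\beta^{k+1}$ and $p\in\{0,p_{k+1},p_{k+2},\dots\}$. The signs of the entries give $\ip{q}{p}\le0\le\ip{p_1}{p}$, and the supports give $\ip{q}{p_1}=0$. For $k=0$ we obtain $\ip{u_0}{\xi_j-\xi_0}\le b-1<0$. For $k=1$,
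\begin{equation}\label{first}
\ip{u_1}{\xi_j-\xi_1}\le(1-\beta)(b-\beta)+\eta^2\rho^2\le-\beta(1-\beta)^2+\eta^2\rho^2<0 .
\end{equation}
For $2\le k\le N$, Lemma \ref{lem:wave} gives
\begin{equation}\label{later}
\ip{u_k}{\xi_j-\xi_k}\le-\epsilon\eta^2\rho^{2k}+\eta\beta^k|\ip{v_k}{q}| .
\end{equation}
If $k<N-n$, the last term vanishes because the supports are disjoint. Otherwise it is at most $4\eta\beta^{N-n}\rho^k<\epsilon\eta^2\rho^{2k}$, since $\|v_k\|\le4\rho^k$. This proves (\ref{order}) for $j\le N+1$.

Finally, $u_{N+1}=(1+\beta)\xi_N-\beta\xi_{N-1}$ is nonzero, since its entry with index $N+n$ is positive. Put $\xi_{N+2}=-\tau u_{N+1}$ with $\tau>0$. Then (\ref{order}) holds for $k=N+1$. For small $\tau$ it also holds for $k\le N$ and $j=N+2$, because $\xi_{N+2}$ is close to $\xi_{N+1}$.
\end{proof}

The last lemma is the totally ordered case of Afriat's construction \cite{Afr}.

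\begin{lemma}\label{lem:afriat}
Let $(\xi_k,u_k)$ be a finite or infinite sequence of pairs of vectors. Suppose there are $\delta_k>0$ with $\ip{u_k}{\xi_j-\xi_k}\le-\delta_k$ for all $j>k$. Then there are strictly decreasing numbers $t_k>0$ and numbers $\mu_k>0$ such that $\mu_kt_k<\delta_k$ and
\begin{equation}\label{afriat}
\ip{u_k}{\xi_j-\xi_k}<\mu_k(t_j-t_k)\qquad\text{for all }j\ne k .
\end{equation}
Each $\mu_k$ can be taken arbitrarily large, given the earlier choices.
\end{lemma}

\begin{proof}
Proceed by induction on $k$. Choose $\mu_k$ so large that $\ip{u_k}{\xi_j-\xi_k}<\mu_kt_j/2$ for all $j<k$. Then choose $t_k>0$ smaller than $\delta_k/\mu_k$ and smaller than $t_j/2$ for all $j<k$. This gives (\ref{afriat}) for $j<k$. For $j>k$ we have $\mu_k(t_j-t_k)>-\mu_kt_k>-\delta_k$.
\end{proof}

\subsubsection*{Proof of statement (i)}

Apply Lemma \ref{lem:afriat} to the finite sequence of Lemma \ref{lem:chain}. For $h>0$ let $P_k=(\xi_k,ht_k)$. Let $g$ be the indicator function of the convex hull of $P_0,\dots,P_{N+2}$, and let $f(\xi,t)=t$. We show that, for small $h$ and suitable stepsizes, $x^0,x^1,x^2,\dots$ is the sequence
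\[
P_0,\,P_0,\,P_1,\,\dots,\,P_{N+1},\ P_0,\,P_0,\,P_1,\,\dots,\,P_{N+1},\ \dots
\]
of period $N+3$.

Consider a step that should land at $P_k$, and let $y$ be the extrapolation (\ref{yup}) of the two preceding terms. The last component of $y-P_k$ is $O(h)$. Its $\xi$-component is $\kappa u_k$, where $\kappa>0$ is given by
\[
\kappa=\begin{cases}
1,&1\le k\le N+1,\\
\beta K-1,&k=0\text{, after }P_N,P_{N+1},\\
\beta,&k=0\text{, after }P_{N+1},P_0 .
\end{cases}
\]
Give this step the stepsize $\lambda=\kappa\mu_k/h$. For every $j\ne k$,
\[
\ip{y-\lambda\nabla f-P_k}{P_j-P_k}=\kappa\bigl[\ip{u_k}{\xi_j-\xi_k}-\mu_k(t_j-t_k)\bigr]+O(h^2).
\]
By (\ref{afriat}), these finitely many quantities are all negative when $h$ is small. So $P_k$ is the projection of $y-\lambda\nabla f$ onto the polytope, as (\ref{xup}) requires. The parameters $\alpha_k$ play no role, since $\nabla f$ is constant.

No iterate is optimal, because $f(P_{N+2})<f(P_k)$ for $k\le N+1$. Multiplying $f$ by a large constant, and dividing the stepsizes by it, puts them in $(0,\Lambda/L)$ without changing the iterates. The gradient is still constant, hence $L$-Lipschitz. The inequalities above are strict and finite in number, so they survive small perturbations of each $\lambda_k$ and $\beta_k$.

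\subsubsection*{Proof of statement (ii)}

We may assume $L=1$. A step with stepsize $\lambda$ multiplies $(x^k,x^{k-1})^\top$ by
\[
M_\lambda=\begin{pmatrix}(1-\lambda)(1+\beta)&-(1-\lambda)\beta\\1&0\end{pmatrix}.
\]
As $m\to\infty$, $M_0^m$ tends to the rank-one map $\Pi:(a,b)^\top\mapsto\frac{a-\beta b}{1-\beta}(1,1)^\top$. Fix $\lambda\in(2(1-\beta),\Lambda)$. Then $(1,1)^\top$ is an eigenvector of $\Pi M_\lambda$ with the simple eigenvalue $1-\lambda/(1-\beta)<-1$.

Take $m$ large and then $\lambda'>0$ small, so that $M_{\lambda'}^mM_\lambda$ is close to $\Pi M_\lambda$. Simple eigenvalues and their spectral projections vary continuously. Hence $M_{\lambda'}^mM_\lambda$ has an eigenvalue below $-1$ whose spectral projection does not annihilate $(1,1)^\top$. The schedule that repeats one step $\lambda$ followed by $m$ steps $\lambda'$ therefore produces unbounded iterates.\qed

\section{Proof of Theorem \ref{thm:unb}}\label{sec:pfunb}

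Take $p_k$ from Lemma \ref{lem:wave}, and $\eta>0$ with $\eta^2\rho^2<\beta(1-\beta)^2$. This time let $q$ be the coordinate vector with index $0$, which is orthogonal to every $p_k$. Put $\xi_k=\beta^kq+\eta p_k$ for all $k\ge0$, and define $u_k$ for $k\ge1$ as in Lemma \ref{lem:chain}. Estimates (\ref{first}) and (\ref{later}) apply, now with $\ip{v_k}{q}=0$. So for each $k\ge1$ there is $\delta_k>0$ with
\[
\ip{u_k}{\xi-\xi_k}\le-\delta_k\qquad\text{for all }\xi\in\{0,\xi_{k+1},\xi_{k+2},\dots\}.
\]
Apply Lemma \ref{lem:afriat} to the indices $k\ge1$, taking $\mu_k\ge\|u_k\|$ and $\mu_{k+1}\ge\mu_k+1$. Define
\[
g(x)=\max\Bigl\{0,\ \sup_{k\ge1}\bigl(t_k+\mu_k^{-1}\ip{u_k}{x-\xi_k}\bigr)\Bigr\}.
\]
Each affine function in the supremum is $1$-Lipschitz. Each is negative at the origin, because $\mu_kt_k<\delta_k$. Thus $g$ is convex and $1$-Lipschitz, and $g(0)=0=\min g$.

By (\ref{afriat}), the $k$th affine function attains the maximum at $\xi_k$. Hence $u_k\in\mu_k\partial g(\xi_k)$, that is, $\xi_k=\prox_{\mu_kg}(\xi_k+u_k)$. Take $x^0=x^1=\xi_0$ and $\lambda_k=\mu_k$. By induction, $y^{k+1}=\xi_k+u_k$ and $x^{k+1}=\xi_k$ for all $k\ge1$. Therefore $\|x^{k+1}\|\ge\eta\rho^k$.\qed

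\medskip
Conversely, suppose $f=0$, $x^*\in X^*$ and $0\le\beta_k\le1/3$. By (\ref{implicit}) and the monotonicity of $\partial g$, every step is passive for $x^*$. The derivation of (\ref{Wdec}) then applies with $x^*$ in place of $x^j$, and it shows that the iterates are bounded.

\end{document}
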